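# Wireless Network Topology Inference from One Sensor: The Exact Cost of Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic in a wireless network can be modelled by $k$ anonymous copies of a Markov chain on $n$ nodes. We ask what can be learned from the total power received by a few uncalibrated sensors, when no transmission can be attributed to a node. We show that one sensor suffices. For every network and almost every choice of gains, the locally minimax observation time for accuracy $\epsilon$ is of order $k^{D+D^*-1}/\epsilon^2$, where $D,D^*$ are integers computed by linear algebra. The exponent is $1$ for a path or a generic network, $3$ for a ring, and $2n-3$ for a complete graph. With fewer than $n-1$ generic sensors, time linear in $k$ is always necessary. It is sufficient exactly when the number of sensors reaches the largest geometric multiplicity of an eigenvalue of the chain.

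## I. INTRODUCTION

A passive observer of a wireless network measures received power, in which all simultaneous transmissions are added together. Topology inference is therefore usually done in two stages. Each power burst is first attributed to a node, and links are then inferred from the resulting time series.

Martin, Pryer and Zanetti [1] give a guarantee for the second stage. They model traffic as $k$ independent copies of a Markov chain and estimate its transition matrix from the number of copies at each node. Their bound on the observation time is roughly cubic in $k$. They treat the first stage experimentally, by clustering the readings of sensors at unknown positions. They use 100 sensors for 25 nodes and 150 for 50, and find that attribution deteriorates under congestion.

This suggests a question. How many sensors are really needed, and what does congestion cost when there are too few to tell who is transmitting?

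### A. Our Contribution

We keep the traffic model of [1] and work directly with the summed power. Our results are as follows.

- **One sensor suffices, and its cost is determined exactly.** For every network and almost all gains, we prove upper and lower bounds that match in both $k$ and $\epsilon$.
- **For a generic network, more sensors change only the constant.** If the eigenvalues are distinct, one uncalibrated sensor needs $\Theta(k/\epsilon^2)$ time steps. So do $n-2$ calibrated ones.
- **Repeated eigenvalues are the obstruction.** With fewer sensors than the largest geometric multiplicity, the time is at least quadratic in $k$.
- **The worst case has an exact trade-off.** With $2\le s\le n-2$ sensors and $n\ge16$, the hardest networks cost $\Theta(k^{2d-2}/\epsilon^2)$, where $d$ is least with $\binom{d+s}{s}\ge n$.

The main technical result is Proposition 8. If the signals of a single chain under two models share all moments of order below $m$, then telling the models apart takes order $k^{m-2}$ steps. It applies to one dependent record, which may be much longer than $k$, and to any fixed positive level of receiver noise.

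### B. Related Work

Bernstein and Sheldon [2] estimate a chain from noisy counts seen through a known invertible matrix. Second moments suffice there, but not for our unknown matrix, which may have one row. Testi and Giorgetti [3] use source separation for the attribution stage.

Our model is a factorial hidden Markov model [4] with identical factors. The algebraic step of our estimator is the standard Hankel matrix method, followed by a diagonalisation; see [5], [6] and, for factorial models, [7]. Sums of Markov signals also arise in ion channel recordings [8], and higher-order spectra are known to reveal structure that power spectra hide [9]. The role of eigenvalue multiplicity parallels the Hautus test in control theory [10]. To our knowledge, none of these works determines the dependence on the number of superposed chains.

The principle that the first unmatched moment governs sample complexity is known for independent samples, in multi-reference alignment [11], Gaussian mixtures [12] and compound Poisson processes [13]. Lemma 6 is a variant of the Gaussian estimates in [11], [12]. We combine it with Doeblin's regeneration and Lindeberg's replacement method. Diophantine conditions have been used in refined central limit theorems before, for example in [14].

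### C. Organisation

Section II defines the model and Section III the estimator. Section IV states the guarantees, and Section V applies them to particular networks. Section VI lists open questions. The theorems are proved in Section VII.

## II. PROBLEM SETUP

Let $P$ be an irreducible aperiodic transition matrix on $V=\{1,\dots,n\}$, $n\ge3$, with stationary row vector $\pi$. Let $X^{(1)},\dots,X^{(k)}$ be independent stationary chains with matrix $P$.

A transmission by node $u$ adds a vector of *gains* $g(u)\in\mathbb R^s$ to the readings of $s$ sensors. We observe only
$$Y_t=\sum_{i=1}^k g(X^{(i)}_t)+\sigma W_t,\qquad t=1,\dots,T,$$
where the $W_t$ are independent standard Gaussian vectors. The numbers $n$, $k$ and $\sigma>0$ are known, and $\sigma$ is fixed. The *model* $\theta=(P,g)$ is unknown.

We assume that the gains $g_1(u)$ at the first sensor are distinct, and we label the nodes in increasing order of these gains. Errors are measured by
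$$\|\theta-\theta'\|=\|P-P'\|+\max_u|g(u)-g'(u)|,$$
with the operator norm on matrices.

**Moments and depths.** Let $G_j=\operatorname{diag}(g_j)$. A *word* $w$ is a product of the letters $P,G_1,\dots,G_s$. Its *degree* is the number of letters other than $P$. The numbers $\pi w\mathbf 1$ with $\deg w=m$ are exactly the joint moments of order $m$ of the single-chain signal $g(X_t)$. For example,
$$\pi G_1P^aG_1P^bG_1\mathbf 1=\mathbb E\,[g_1(X_1)g_1(X_{1+a})g_1(X_{1+a+b})].$$
We call them the *moments of $\theta$*. Define
$$K_j=\operatorname{span}\{w\mathbf 1:\deg w\le j\},\qquad K_j^*=\operatorname{span}\{\pi w:\deg w\le j\}.$$
The *depths* $D$ and $D^*$ are the least $j$ for which $K_j$, respectively $K_j^*$, has dimension $n$. Both lie between $1$ and $n-1$, because $g_1$ takes distinct values. If $P$ is reversible, then $K_j^*=\{f^\top\operatorname{diag}(\pi):f\in K_j\}$, so $D=D^*$.

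**Non-resonance.** Let $s\le n-2$. We call $g$ *non-resonant* if there are nodes $u_0,\dots,u_{s+1}$ with the following properties. The vectors $g(u_i)-g(u_0)$, $1\le i\le s$, form a basis. The coordinate vector $\alpha$ of $g(u_{s+1})-g(u_0)$ in this basis satisfies, for some $c>0$,
$$\operatorname{dist}(q\cdot\alpha,\mathbb Z)\ge c|q|^{-s-1}\quad\text{for all }q\in\mathbb Z^s\setminus\{0\}.\tag{1}$$
Almost every $g$ is non-resonant, by the Borel–Cantelli lemma.

**Observation time.** For a set $\mathcal U$ of models, let $T^*$ be the least $T$ for which some estimator has error at most $\epsilon$ with probability at least $0.9$ under every model in $\mathcal U$. At a given model $\theta$ we write:

- $T^*=O(k^e/\epsilon^2)$ if $T^*\le Ck^e/\epsilon^2$ for some neighbourhood $\mathcal U$ of $\theta$;
- $T^*=\Omega(k^e/\epsilon^2)$ if $T^*\ge ck^e/\epsilon^2$ for every neighbourhood $\mathcal U$ of $\theta$.

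Both inequalities are required for all small $\epsilon$ and all $k\ge k_0(\epsilon)$. The positive constants may depend on $\mathcal U$, but not on $k$ or $\epsilon$. We write $\Theta$ when both hold.

## III. ESTIMATION PROCEDURE

The procedure takes $D,D^*$ as parameters and uses moments of order at most $D+D^*+1$.

1. **Estimate the moments.** Compute the joint cumulants of the empirical distribution of the windows $(Y_t,\dots,Y_{t+J})$, where $J$ covers the lags used in step 2. Subtract $\sigma^2$ from the variances, divide all cumulants by $k$, and convert them to moments.

2. **Form Hankel matrices.** Take words $a_1,\dots,a_n$ of degree at most $D^*$ and $b_1=I,b_2,\dots,b_n$ of degree at most $D$, none containing $n$ consecutive letters $P$. For $F\in\{I,P,G_1,\dots,G_s\}$ put
$$H_F=(\pi a_iFb_j\mathbf 1)_{i,j\le n}.$$
Let $\hat H_F$ be its estimate from step 1. Among the finitely many choices of words, use one that maximises $|\det\hat H_I|$.

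3. **Diagonalise.** Let the rows of $\hat R$ be the left eigenvectors of $\hat H_I^{-1}\hat H_{G_1}$, in increasing order of eigenvalue, scaled to have first entry $1$. Return
$$\hat P=\hat R\hat H_I^{-1}\hat H_P\hat R^{-1},\qquad \hat g_j(u)=(\hat R\hat H_I^{-1}\hat H_{G_j}\hat R^{-1})(u,u).$$

If a step is undefined, return an arbitrary model.

For one sensor and $D=D^*=1$, the search in step 2 is unnecessary. One can take $a=(I,G_1,G_1P,\dots,G_1P^{n-2})$ and let the $b_j$ be the reversed words. The estimator then uses only correlations of order at most three, at lags below $2n$.

## IV. THEORETICAL GUARANTEES

**Theorem 1.** *Let $\theta_0$ have depths $D,D^*$. There are a neighbourhood $\mathcal U$ of $\theta_0$ and constants $C,\epsilon_0>0$ such that, for all $\theta\in\mathcal U$, $k\ge1$ and $\epsilon\le\epsilon_0$,*
$$\mathbb P\big[\|\hat\theta-\theta\|>\epsilon\big]\le \frac{Ck^{D+D^*-1}}{\epsilon^2T}.$$

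Our main result is that no procedure does better with one sensor.

**Theorem 2.** *Let $s=1$. At every model with non-resonant gains,*
$$T^*=\Theta\big(k^{D+D^*-1}/\epsilon^2\big).$$
*If $P$ is reversible, or if $D=D^*=1$, the same holds when only $P$ is to be estimated.*

For several sensors, the depths determine the exponent to within one.

**Theorem 3.** *Let $s\le n-2$. At every model with non-resonant gains,*
$$T^*=\Omega\big(k^{\max\{1,\,D+D^*-2\}}/\epsilon^2\big),$$
*even if the gains are known.*

Both ends of this range occur, as the next theorem shows.

**Theorem 4.** *Let $s\le n-2$, fix $P$, and let $\mu$ be the largest geometric multiplicity of its complex eigenvalues. The following hold for almost every $g$.*

1. *If $s\ge\mu$, then $T^*=\Theta(k/\epsilon^2)$. If $s<\mu$, then $D,D^*\ge2$ and $T^*=\Omega(k^2/\epsilon^2)$.*
2. *Both depths are at most $\min\{j:\binom{j+s}{s}>\mu\}$.*
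3. *Let $s\ge2$, $n\ge16$ and $d=\min\{j:\binom{j+s}{s}\ge n\}$. Then $T^*=O(k^{2d-2}/\epsilon^2)$. This order is attained by the random walk on the complete graph, lazy or not.*

The condition $s\le n-2$ in Theorem 3 is sharp. If $s=n-1$ and the known vectors $g(u)$ are affinely independent, then $\pi(u)P(u,v)$ is a linear combination of moments of order at most two. By Lemma 5, $O(1/\epsilon^2)$ steps then suffice for every $k$.

These results have two limitations. Unlike [1], we do not track how the constants depend on the network, and they may be exponentially large in $n$. Also, the hard instances let each chain restart from $\pi$ with a small positive probability. They lie in every neighbourhood of $\theta$, but an observer who knows that certain entries of $P$ are exactly zero may do better.

## V. WORKED EXAMPLES

**Basic topologies.** For lazy simple random walk on $n\ge16$ nodes and almost every $g$, the order of $\epsilon^2T^*$ is as follows.

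| Network | One sensor | Two sensors |
|---|---|---|
| Path | $k$ | $k$ |
| Ring | $k^3$ | $k$ |
| Complete graph | $k^{2n-3}$ | $k^{2d-2}$, with $d\sim\sqrt{2n}$ |

The path has $\mu=1$. The ring has $\mu=2$, so Theorem 4 gives $D=D^*=2$ for one sensor. For the complete graph, $K_j$ consists of the polynomials of degree at most $j$ in $g$, so $D=D^*=n-1$ for one sensor.

**Path loss.** Place the nodes at distinct points $x_u$ of the plane and one sensor at $z$. Let $g(u)=p_u|z-x_u|^{-\beta}$, with $p_u,\beta>0$, and suppose that $P$ has distinct eigenvalues.

The gains are analytic in $z$ away from the nodes. They are linearly independent functions, since each blows up at its own node. Hence any fixed nonzero linear form in $g$ is nonzero for almost every $z$, and the eigenvector criterion in Section VII-D gives $D=D^*=1$. The ratio $\alpha$ is a nonconstant analytic function of $z$, so (1) also holds almost everywhere. Thus $T^*=\Theta(k/\epsilon^2)$ for almost every sensor position.

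**Mistaking a network for a path.** The lower bound also applies to very different topologies. Let $Q$ be an irreducible reversible chain with stationary law $\pi$ and distinct nonnegative eigenvalues.

Take a Jacobi matrix with the same spectrum and positive off-diagonal entries. It is positive semidefinite, so all its entries are nonnegative. Conjugating by the diagonal matrix of its Perron vector gives a reversible chain $Q'$ on a path, with stationary law $\pi'$. Matching eigenbases gives an isometry $U:L^2(\pi)\to L^2(\pi')$ with $U\mathbf 1=\mathbf 1$ and $UQ=Q'U$.

For any restart probability $\gamma\in(0,1)$, the one-sensor models
$$\big((1-\gamma)Q+\gamma\mathbf 1\pi,\ g\big)\quad\text{and}\quad\big((1-\gamma)Q'+\gamma\mathbf 1\pi',\ Ug\big)$$
share all moments of order at most two. For almost every $g$, both gain vectors are non-resonant. By Proposition 8, no test then distinguishes the network from the path in $o(k)$ steps.

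## VI. CONCLUSION AND FUTURE WORK

In the Markovian traffic model, a network can be recovered without attributing any transmission to a node. The cost is a power of the congestion $k$, and for one sensor that power is $D+D^*-1$.

Several questions remain. For $s\ge2$, we have not decided in general which end of the range in Theorems 1 and 3 is correct. The dependence of the constants on $n$ is open, and it will decide whether the method is practical. We have also assumed that $k$ is known and constant in time.

## VII. PROOFS

Constants $c,C$ never depend on $k$, $T$ or $\epsilon$. The letters $W,W'$ denote standard Gaussian vectors independent of everything else.

### A. The upper bound

**Lemma 5.** *Fix $m\ge2$ and finitely many words of degree at most $m$. Uniformly over a neighbourhood of any model, and for $\epsilon\le1$, step 1 estimates their moments to within $\epsilon$ except with probability $Ck^{m-2}/(\epsilon^2T)$.*

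*Proof.* We may assume $T\ge2J$. Let $Z_t$ be the window $(Y_t,\dots,Y_{t+J})$, centred and divided by $\sqrt k$. It is a normalised sum of independent bounded vectors plus Gaussian noise, so each of its moments is bounded uniformly in $k$.

On $L^2(\pi)$, the contraction $P^t$ preserves both the constants and their orthogonal complement. The norm of $(P^t)^{\otimes k}$ on mean-zero functions therefore equals $\|P^t-\mathbf 1\pi\|_{L^2(\pi)}$. This is at most $Ce^{-ct}$, locally uniformly in $P$. So for every monomial $f$ of degree at most $m$,
$$|\operatorname{Cov}(f(Z_t),f(Z_{t'}))|\le Ce^{-c|t-t'|}.$$

Let $\tau\le1$. By Chebyshev's inequality, all empirical moments of $Z$ up to order $m$ have error at most $\tau$, except with probability $C/(\tau^2T)$. The empirical cumulants of $Z$ then have error at most $C\tau$. After rescaling, a single-chain cumulant of order $j$ has error at most $C\tau k^{j/2-1}$. Moments are polynomials in cumulants, so it suffices to take $\tau=c\epsilon k^{1-m/2}$. ∎

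*Proof of Theorem 1.* Let $L$ have rows $\pi a_i$ and let $R$ have columns $b_j\mathbf 1$. Then $H_F=LFR$. Whenever $H_I$ is invertible,
$$H_I^{-1}H_F=R^{-1}FR.$$
Row $u$ of $R$ is a left eigenvector of $R^{-1}G_1R$ for the simple eigenvalue $g_1(u)$, and its first entry is $1$. Step 3 therefore returns $\theta$ when given exact moments. Its output is smooth in the moments nearby.

By the definition of the depths and the Cayley–Hamilton theorem, some admissible choice of words has $\det H_I\ne0$ at $\theta_0$. If the estimated moments are close enough to those of $\theta_0$, step 2 selects such a choice. There are finitely many choices, so the output error is at most $C$ times the moment error. Apply Lemma 5 with $m=D+D^*+1$. ∎

### B. Models with equal moments are hard to distinguish

Write $h=(\int(\sqrt p-\sqrt{p'})^2)^{1/2}$ for the Hellinger distance. It is a metric, it bounds the total variation distance $\mathrm{TV}$, and it decreases under Markov kernels. Its square is subadditive over product measures.

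**Lemma 6.** *Let $Z,Z'$ be centred random vectors of norm at most $r\le1$, with equal moments of all orders below $m$. In any dimension and under any coupling,*
$$h(Z+W,Z'+W)\le3r^{m-1}\,\mathbb E|Z-Z'|.$$

*Proof.* Let $p,p'$ be the two densities and $\varphi$ the standard Gaussian density. Jensen's inequality gives $p'\ge e^{-1/2}\varphi$. Expanding $\int\varphi(x-z)\varphi(x-z')\varphi(x)^{-1}dx=e^{z\cdot z'}$ as a power series, we get
$$h^2\le e^{1/2}\int\frac{(p-p')^2}{\varphi}=e^{1/2}\sum_{j\ge m}\frac{|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}|^2}{j!}.$$
Now use $|Z^{\otimes j}-Z'^{\otimes j}|\le jr^{j-1}|Z-Z'|$, together with $\sum_j j^2/j!=2e$ and $2e^{3/2}<9$. ∎

To use Lemma 6 we need Gaussian noise with variance of order $k$, while the receiver supplies only $\sigma^2$. The next lemma extracts the missing noise from the traffic itself. For the rest of this subsection, $\mathcal V$ is a compact set of models in which $P$ has positive entries and the gains affinely span $\mathbb R^s$.

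**Lemma 7.** *Fix an integer $M\ge1$, and let $B$ be a sum of $M$ independent copies of $g(X_1)$. There are $\delta>0$ and, for each $\theta\in\mathcal V$, a random vector $\xi$ on the support of $B$, such that:*

1. *$\xi+\delta W$ and $B$ have equal moments up to order $M$;*
2. *the vectors attached to $\theta,\theta'\in\mathcal V$ can be coupled with $\mathbb E|\xi-\xi'|\le C\|\theta-\theta'\|$;*
3. *if $g$ is non-resonant, then for independent copies $B_j$ and $\xi_j$,*
$$\mathrm{TV}\Big(\sum_{j\le N}B_j+\sigma W,\ \sum_{j\le N}\xi_j+\delta\sqrt N\,W'+\sigma W\Big)=O_{\theta,\sigma}\big(N^{s+1-(M+1)/3}\big).$$

*Proof.* Let $A$ be the matrix whose rows are the monomials of degree at most $M$, evaluated at the points $g(v_1)+\dots+g(v_M)$ for $v\in V^M$. These points include an invertible affine image of $\{q\in\mathbb Z_{\ge0}^s:\sum q_i\le M\}$. No nonzero polynomial of degree at most $M$ vanishes on that set, so $A$ has full row rank.

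For each such monomial $f$, put $e_f=\mathbb Ef(B+i\delta W)-\mathbb Ef(B)$. These numbers are real and $O(\delta^2)$, and $e_1=0$. For small $\delta$, uniformly on $\mathcal V$,
$$\pi^{\otimes M}+A^\top(AA^\top)^{-1}e$$
is therefore a probability vector on $V^M$. Draw $v$ from it and set $\xi=\sum_i g(v_i)$.

Then $\mathbb Ef(\xi)=\mathbb Ef(B+i\delta W)$ for all polynomials of degree at most $M$. Since $\mathbb Ef(x+i\delta W+\delta W')=f(x)$ for every polynomial $f$, part 1 follows. The weights and points depend smoothly on $\theta$, which gives part 2.

For part 3, let $\phi$ be the characteristic function of $g(X_1)$. Then
$$1-|\phi(\omega)|^2\ge c\max_{u,v}\operatorname{dist}\Big(\frac{\omega\cdot(g(u)-g(v))}{2\pi},\mathbb Z\Big)^2.$$
Put $z_i=\omega\cdot(g(u_i)-g(u_0))/2\pi$ for $1\le i\le s$, and let $q$ be a nearest integer vector to $z$. The largest distance above is at least $|z-q|_\infty$. It is also at least $\operatorname{dist}(q\cdot\alpha,\mathbb Z)-|\alpha|_1|z-q|_\infty$. Treating $q=0$ and $q\ne0$ separately and using (1), we obtain
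$$1-|\phi(\omega)|^2\ge c\min\{|\omega|^2,|\omega|^{-2s-2}\}.\tag{2}$$

Let $\psi$ be the characteristic function of $\xi+\delta W$. The two densities in part 3 differ pointwise by at most
$$\int|\phi^{MN}-\psi^N|\,e^{-\sigma^2|\omega|^2/2}\,d\omega.$$
We split this integral into three ranges.

- For $|\omega|\le N^{-1/3}$, part 1 gives $|\phi^{MN}-\psi^N|\le N|\phi^M-\psi|\le CN^{1-(M+1)/3}$.
- For $N^{-1/3}<|\omega|\le\log N$, both powers have modulus at most $e^{-cN^{1/3}}$, by (2) and $|\psi|\le e^{-\delta^2|\omega|^2/2}$.
- For $|\omega|>\log N$, the Gaussian factor makes the integral smaller than any power of $N$.

Both laws put exponentially small mass outside a ball of radius $CN$. Integrating over this ball proves part 3. ∎

**Proposition 8.** *Fix $m\ge2$. Let $\theta,\theta'\in\mathcal V$ have non-resonant gains and equal moments of all orders below $m$. As $k\to\infty$, uniformly in $T\le k^m$, their records $Y,Y'$ satisfy*
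$$\mathrm{TV}(Y,Y')\le C\|\theta-\theta'\|\sqrt{T/k^{m-2}}+o(1),$$
*where $C$ depends only on $\mathcal V$ and $m$.*

*Proof.* Write $\Delta=\|\theta-\theta'\|$.

*Step 1: cut the trajectories.* Choose $\gamma\in(0,1)$ with $P\ge\gamma\mathbf 1\pi$ entrywise throughout $\mathcal V$. Then $Q=(P-\gamma\mathbf 1\pi)/(1-\gamma)$ is stochastic and $\pi Q=\pi$. Generate each chain by restarting from $\pi$ with probability $\gamma$, and otherwise moving by $Q$. Time $1$ counts as a restart.

The pattern of restarts has the same law in both models. Given the pattern, the *segments* between restarts are independent stationary $Q$-chains. Substituting the formula for $Q$ into a word expresses its moment as a polynomial in moments of $\theta$ of no higher order, with coefficients depending only on $\gamma$. So the signals of corresponding segments have equal moments of all orders below $m$.

Call the pattern *good* if two conditions hold. Every segment starting by time $T$ has length at most $k^{1/4}$, and at least $\gamma^2k/2$ segments of length one occur at each $t\le T$. By geometric and binomial tail bounds, the pattern is good with probability $1-o(1)$. Fix a good pattern and truncate the segments at time $T$.

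*Step 2: extract noise.* Put $M=3(m+s+1)$ and $N=\lfloor\gamma^2k/(2M)\rfloor$. At each time, set aside $MN$ segments of length one. Use Lemma 7 to replace their sum by $\sum_{j\le N}\xi_j+\delta\sqrt N\,W'_t$. In each model, the total cost in total variation is $O(Tk^{-m-1/3})=o(1)$. Then discard the receiver noise, which can only increase the distance between the models.

The vectors $\xi,\xi'$ have equal moments of all orders below $m$. Indeed, $B,B'$ do, and $\delta$ is common to both models.

Call the remaining segments and the vectors $\xi_j$ *pieces*, giving each $\xi_j$ length one. Two stationary paths of length $\ell$ can be coupled to coincide except with probability $C\Delta\ell$. With Lemma 7, this couples corresponding pieces so that their largest coordinate difference has expectation at most $C\Delta\ell$.

*Step 3: share out the noise.* Let $\lambda_j=1/((j+1)(j+2))$, so that $\sum_{j\ge0}\lambda_j=1$. For $\tau\le T$, define a vector $U_\tau$ indexed by the times $t\in[\tau,T]$. It is the sum of the signals of all pieces starting at $\tau$, plus independent Gaussian noise of variance $\delta^2N\lambda_{t-\tau}$ at time $t$.

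The vectors $U_\tau$ are independent. The modified record has the law of their sum plus leftover Gaussian noise, whose law is the same in both models. Hence the squared Hellinger distance between the modified records is at most
$$\sum_{\tau\le T}h^2(U_\tau,U'_\tau).\tag{3}$$

*Step 4: exchange the pieces.* Divide coordinate $t$ of $U_\tau$ by $\delta\sqrt{N\lambda_{t-\tau}}$, which makes its noise standard. Subtract from each piece its mean, which is common to both models.

A piece of length $\ell$ now has norm at most $r=C\ell^{3/2}k^{-1/2}$. This is at most $1$ for large $k$, since $\ell\le k^{1/4}$. The expected distance from the piece to its counterpart is at most $C\Delta\ell r$.

Exchange the pieces one at a time. Adding the other, independent pieces can only decrease $h$, so Lemma 6 and the triangle inequality give
$$h(U_\tau,U'_\tau)\le C\Delta k^{-m/2}\sum_{i=1}^k\ell_{i,\tau}^{\,1+3m/2}.$$
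Here $\ell_{i,\tau}\ge1$ is the time from $\tau$ to the next restart of chain $i$. Each $\xi_j$ is charged to one of the chains it replaced.

The variables $\ell_{i,\tau}$ are geometric, so the last sum has second moment at most $Ck^2$. The expectation of (3), restricted to good patterns, is therefore at most $C\Delta^2Tk^{2-m}$. Convexity of total variation and the Cauchy–Schwarz inequality finish the proof. ∎

### C. The lower bounds

We begin with two reductions.

First, we may assume that $P$ has positive entries. Given $\mathcal U$, replace $P$ by $(1-\beta)P+\beta\mathbf 1\pi$, with $\beta>0$ so small that the model stays in the interior of $\mathcal U$. This preserves $\pi$ and reversibility. It also preserves the depths. Indeed, $K_j$ is the smallest $P$-invariant space containing $K_{j-1}$ and all $G_lK_{j-1}$. A space containing $\mathbf 1$ is invariant under one of the two matrices exactly when it is invariant under the other. The same argument applies to $K_j^*$.

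Second, to prove $T^*=\Omega(k^{m-2}/\epsilon^2)$ it suffices to find, for each small $\epsilon$, a non-resonant model $\theta'$ such that
$$2\epsilon<\|\theta-\theta'\|\le C\epsilon,\qquad\text{and all moments of order below }m\text{ agree}.\tag{4}$$
An estimator that succeeds at both models forces $\mathrm{TV}(Y,Y')\ge0.8$. Proposition 8, with $\mathcal V$ a fixed compact neighbourhood of $\theta$, excludes this for $T\le ck^{m-2}/\epsilon^2$ and large $k$.

Now choose a nonzero column vector $x$ annihilated by $K^*_{D^*-1}$, and a nonzero row vector $y$ annihilating $K_{D-1}$. In particular, $\pi x=0$ and $y\mathbf 1=0$. For words $a,b$,
$$(\pi ax)(yb\mathbf 1)=0\quad\text{unless }\deg a\ge D^*\text{ and }\deg b\ge D.\tag{5}$$

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, write $G=G_1$. Replace $G$ by $G+\eta xy$ in a moment $\pi w\mathbf 1$, and expand in $\eta$.

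Every term containing $xy$ has a factor $(\pi ax)(yb\mathbf 1)$, where $a$ precedes the first $xy$ and $b$ follows the last. Here $\deg a+\deg b\le\deg w-1$. By (5), all moments of order at most $D+D^*$ are unchanged.

On the other hand, there are words $a,b$ of degrees $D^*,D$ with $(\pi ax)(yb\mathbf 1)\ne0$. By (5), the moment of $aGb$ changes by exactly $\eta(\pi ax)(yb\mathbf 1)$.

We next show that the new numbers are the moments of a model. For small $\eta$, the matrix $G+\eta xy$ has simple real eigenvalues. So there is an analytic family $S_\eta$, with $S_0=I$, such that
$$S_\eta^{-1}(G+\eta xy)S_\eta=\operatorname{diag}(g_\eta).$$
Rescale its columns so that $S_\eta\mathbf 1=\mathbf 1$. Then $P_\eta=S_\eta^{-1}PS_\eta$ has unit row sums, and its entries are positive by continuity. Its stationary law is $\pi_\eta=\pi S_\eta$.

The factors $S_\eta$ cancel in every moment, so $\theta_\eta=(P_\eta,g_\eta)$ has the moments computed above. One of them changes linearly in $\eta$, and moments are smooth in the model. Hence
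$$c|\eta|\le\|\theta_\eta-\theta\|\le C|\eta|.$$

The number $\alpha$ in (1), computed from $g_\eta$, is analytic in $\eta$. If it is constant, it always satisfies (1). Otherwise it satisfies (1) for almost every $\eta$, because a nonconstant analytic function pulls null sets back to null sets. A suitable $\eta$ of order $\epsilon$ gives (4) with $m=D+D^*+1$.

If $P$ is reversible or $D=D^*=1$, we may take $y=x^\top\operatorname{diag}(\pi)$. Denote derivatives at $\eta=0$ by dots. First-order perturbation of the eigenvalues gives $\dot g(u)=\pi(u)x(u)^2$. Since the mean $\pi_\eta g_\eta$ is constant,
$$\dot\pi g=-\sum_u\pi(u)^2x(u)^2\ne0.$$
Thus $\dot\pi\ne0$, and so $\dot P\ne0$. Therefore $\|P_\eta-P\|\ge c|\eta|$, and the lower bound holds for $P$ alone. ∎

*Proof of Theorem 3.* Both constructions below leave $g$ unchanged.

Suppose first that $D+D^*\ge3$. For small $\eta$, the matrix $P+\eta xy$ is positive and stochastic, with stationary law $\pi$. Expand a moment as before. Now $\deg a+\deg b\le\deg w$, so by (5) all moments of order below $D+D^*$ are unchanged. This gives (4) with $m=D+D^*$.

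Suppose next that $D=D^*=1$. Since $s\le n-2$, we can choose $x\ne0$ orthogonal in $L^2(\pi)$ to $\mathbf 1,g_1,\dots,g_s$. Put
$$y=x^\top\operatorname{diag}(\pi),\qquad S_\eta=I+\eta xy,\qquad P_\eta=S_\eta^{-1}PS_\eta.$$
The matrix $S_\eta$ fixes the columns $\mathbf 1,g_j$ and the rows $\pi,\pi G_j$. So $P_\eta$ is stochastic for small $\eta$, has stationary law $\pi$, and satisfies $\pi G_iP_\eta^tg_j=\pi G_iP^tg_j$ for all $i,j,t$.

Its derivative at $\eta=0$ is $Pxy-xyP$. If this were zero, $xy$ would annihilate $\mathbf 1$ and every $P^tg_j$. These vectors span $K_1=\mathbb R^n$, so that is impossible. This gives (4) with $m=3$. ∎

### D. The number of sensors

If $K_j\ne\mathbb R^n$, its complex annihilator is invariant under $P$ and so contains a left eigenvector. Thus $D\le j$ if and only if no left eigenvector of $P$ annihilates $K_j$. The same criterion holds for $D^*$ and right eigenvectors.

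We also use the Alexander–Hirschowitz theorem [15, Theorem 1.1], in the following form. *If $e\ge4$, $n\ge15$ and $n(s+1)\le\binom{e+s}{s}$, then at almost every $n$-tuple of points in $\mathbb R^s$, the values and gradients of a polynomial of degree at most $e$ can be prescribed arbitrarily.*

*Proof of Theorem 4.* We start with part 2. Suppose $\binom{j+s}{s}>\mu$. Let the rows of an $r\times n$ matrix $E$ be a basis of a left eigenspace, so $r\le\mu$. Choose distinct nonconstant monomials $f_1,\dots,f_r$ of degree at most $j$, and let $F=(f_l(g(u)))_{u,l}$. The columns of $F$ lie in $K_j$. By the Cauchy–Binet formula,
$$\det(EF)=\sum_{|I|=r}\det E_I\,\det F_I.$$

Each $\det F_I$ is a nonzero polynomial in the gains, and each of its monomials involves exactly the nodes in $I$. These polynomials are therefore linearly independent. Some $\det E_I$ is nonzero, so $\det(EF)\ne0$ for almost every $g$. There are finitely many eigenspaces, and hence $D\le j$. For $D^*$, apply the same argument to the rows $v^\top\operatorname{diag}(\pi)$, where $v$ runs over a basis of a right eigenspace.

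For part 1, if $s\ge\mu$ then part 2 gives $D=D^*=1$, and Theorems 1 and 3 apply. If $s<\mu$, take a left eigenspace of dimension $\mu$. Its eigenvalue is not $1$, so it annihilates $\mathbf 1$. Some nonzero vector in it also annihilates $g_1,\dots,g_s$, and hence $K_1$. Thus $D\ge2$, and likewise $D^*\ge2$. Theorem 3 gives the quadratic bound.

For part 3, note that $d\ge2$. The ratio
$$\rho(d,s)=\binom{2d+s}{s}\Big/\Big[(s+1)\binom{d+s}{s}\Big]=\frac1{s+1}\prod_{i=1}^s\frac{2d+i}{d+i}$$
is nondecreasing in both arguments for $d,s\ge2$. It is at least $1$ at $(4,2)$, $(3,3)$ and $(2,5)$. All remaining pairs have $\binom{d+s}{s}\le15$, which $n\ge16$ excludes. Hence $n(s+1)\le\binom{2d+s}{s}$, and the interpolation theorem applies with $e=2d$.

Consider the map from $\theta$ to the joint moments of $(g(X_1),g(X_2))$ of order at most $2d$. It extends smoothly to nearby matrices with unit row sums. Suppose that its differential vanishes in a direction $(\dot P,\dot g)$. Then
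$$\sum_u\big[\dot\pi(u)f(g(u))+\pi(u)\nabla f(g(u))\cdot\dot g(u)\big]=0\qquad\text{whenever }\deg f\le2d.$$
By the interpolation theorem, $\dot\pi=0$ and $\dot g=0$.

Since $\binom{d+s}{s}\ge n$, for almost every $g$ there are polynomials $f_u$ of degree at most $d$ with $f_u(g(v))=\mathbb 1\{u=v\}$. The derivative of $\mathbb E[f_u(g(X_1))f_v(g(X_2))]$ is then $\pi(u)\dot P(u,v)$, so $\dot P=0$.

The moment map is thus an immersion and has a smooth local left inverse. Applying this inverse to the estimates of Lemma 5, with $m=2d$, gives the upper bound.

Finally, on the complete graph $P$ is a linear combination of $I$ and $\mathbf 1\pi$. So $K_j$ consists of the polynomials of degree at most $j$ in $g$, and has dimension at most $\binom{j+s}{s}$. Hence $D=D^*\ge d$, and Theorem 3 gives the matching lower bound. ∎
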